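# The Invisible Cost of Drunkenness Is Dense in $[1,\infty)$, Even for Subcubic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cops and Robber with an invisible robber. The *invisible cost of drunkenness* $F_i(G)$ is the optimal expected capture time of an adversarial robber divided by that of a robber who performs a random walk. Kehagias, Mitsche and Prałat proved that $F_i$ comes arbitrarily close to every number in $[2,\infty)$, and conjectured that it is never smaller than $2$. We disprove the conjecture and show that the closure of the set of values of $F_i$ is exactly $[1,\infty)$. This remains true for trees of maximum degree three, and for graphs of any prescribed cop number. The main step is to construct trees on which no search schedule finds the random walk asymptotically faster than independent guessing.

## 1. Introduction

In the game of *cops and invisible robber*, a team of $c(G)$ cops pursues a robber on a connected graph $G$, where $c(G)$ is the usual cop number. The robber sees the cops, but they learn nothing about him before the capture. He is either *adversarial* or *drunk*, and in the latter case he follows a simple random walk. The optimal expected capture times are denoted by $ct_i(G)$ and $dct_i(G)$, and the invisible cost of drunkenness is
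$$F_i(G)=\frac{ct_i(G)}{dct_i(G)}.$$

For a visible robber, Kehagias and Prałat [6] showed that the corresponding ratio approaches every number in $[1,\infty)$. Komarov and Winkler [7] proved that a visible drunk robber can be caught in expected time at most $n+o(n)$ on any connected $n$-vertex graph.

The invisible game was developed by Kehagias, Mitsche and Prałat [4, 5]. Using brooms, they proved that $F_i$ approaches every number in $[2,\infty)$ [4, Corollary 6.10]. Their first open problem is the conjecture that $F_i(G)\ge2$ for every graph with at least two vertices [4, Section 8]. We know of no earlier example with $F_i(G)<2$. We prove the following.

**Theorem 1.1.** *For every real $a\ge1$ there is a sequence of trees $W$ of maximum degree $3$ and order $n\to\infty$ such that*
$$ct_i(W)=(2a+o(1))n,\qquad dct_i(W)=(2+o(1))n,\qquad F_i(W)\to a .$$

**Theorem 1.2.** *For every integer $K\ge1$, the values of $F_i$ on connected graphs with at least two vertices and cop number $K$ form a dense subset of $(1,\infty)$.*

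The interval cannot be enlarged. The degree bound is also best possible, since $F_i\to2$ on paths and cycles [4, Section 6.1].

The construction is motivated as follows. On a tree of small height, a cop must walk back over almost every edge he uses, so he inspects about one new vertex every two turns. A tour without repetitions then finds a motionless, uniformly placed robber in about $n$ turns. A robber who can slip into parts already searched forces the cop to sample with replacement, which takes about $2n$ turns. On our trees the drunk robber does this by accident. He is unlikely to slip past the cop at any one scale, but there are very many scales.

The main work is to show that no schedule avoids this effect. We do so through a lower bound on the probability that the walk avoids a moving set. Moving targets were studied by Sousi and Winkler [10], and Oliveira and Peres [9] give an upper bound on the probability of avoiding a moving vertex. Here we need a bound in the other direction, with the exact constant in the exponent.

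Section 2 fixes the conventions. Section 3 constructs the trees and estimates the random walk on them. Section 4 proves the lower bound for the drunk robber, Section 5 derives the two theorems, and Section 6 lists open problems.

## 2. Preliminaries

Graphs are finite, simple and connected, with at least two vertices. We use the model of [4, 5].

1. At turn $0$ the cops choose their positions $X_0$, and then the robber chooses $Y_0$. In each later turn the cops move first. Each cop, and the adversarial robber, may traverse one edge or stay in place.
2. The drunk robber starts at a uniform vertex and always moves to a uniform neighbour. We regard his walk as defined for all times, regardless of capture, and write $P$ for its transition matrix.
3. The capture time $T$ is the first turn in which a cop and the robber share a vertex, after either player's move. The values $ct_i$ and $dct_i$ exist [4, Theorems 4.2 and 4.4].
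4. A *schedule* prescribes a walk for each cop. Every cop strategy is a mixture of schedules, so lower bounds need only be checked against schedules.
5. We write $\|\cdot\|$ for the $\ell^1$ norm and $x_+$ for $\max(x,0)$.

We use two standard facts. In a rooted tree, if the subtree below a non-root vertex has $e$ edges, then the random walk takes expected time $2e+1$ to go from that vertex to its parent [8]. On any graph, the Carne–Varopoulos inequality [2, 11] states that
$$P^t(x,y)\le2\sqrt{\deg y/\deg x}\;e^{-\operatorname{dist}(x,y)^2/(2t)}.\tag{1}$$

**Lemma 2.1.** *Every graph $G$ of order $n$ satisfies $F_i(G)\ge n/(n-1)>1$.*

*Proof.* Let the adversarial robber start at a uniform unoccupied vertex and then walk at random. Against a schedule that initially occupies $z\ge1$ vertices, his expected capture time is $n/(n-z)$ times that of the drunk robber. $\square$

## 3. Random Walk on a Willow

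### 3.1. The construction

Fix $a\ge1$, and let $q\to\infty$ through powers of $2$. Implied constants may depend on parameters declared fixed, and on nothing else. Put
$$d=q^{15},\qquad L=q^{26},\qquad s=q^{34},\qquad g=\log_2d .$$
Let $M=\lceil Ls/(a-1)\rceil$ if $a>1$, and $M=qLs$ if $a=1$. Set $h_k=M+ks$ and $H=h_L$.

The *willow* $W=W(a,q)$ is the following rooted tree. The root has height $H$ and all leaves have height $0$. A vertex of height $h\ge1$ has two children if $h_k-g<h\le h_k$ for some $1\le k\le L$, and one child otherwise. Thus $W$ has maximum degree $3$.

For $1\le k\le L$, a vertex of height $h_k$ is a *hub*, and together with its descendants it forms a *$k$-cell*. There are $d^{L-k}$ such cells. Each has $d^k$ leaves and between $d^kM$ and $d^k(M+2s)$ edges. Writing $n=|V(W)|$ from now on, we have
$$d^LM\le n=(1+o(1))d^LM,\qquad H=(a+o(1))M=O(q^{61}),\qquad M=\Omega(q^{60}).\tag{2}$$

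Let $\pi(v)=\deg(v)/(n-1)$. This is a probability measure on each of the two colour classes of $W$. The vertices of height $0$ or at least $M$ have total $\pi$-mass $O(s/M)$. In particular, the uniform distribution is within $O(1/q)$ of the stationary distribution $\pi/2$.

Define the time scales
$$\theta_k=sd^{k-1}M,\qquad \tau_k=q^2\theta_k=q^{21}d^kM.$$
Call $k$ *admissible* if $L/2\le k\le L-2$. For admissible $k$, the number $\theta_k$ exceeds every fixed power of $q$, and
$$\tau_k/n\le q^{21}d^{k-L}\le q^{-9}.\tag{3}$$

### 3.2. Estimates for the walk

The height of the walk is a Markov chain. It is reversible with respect to $\bar\pi$, where $\bar\pi(h)$ is the $\pi$-mass at height $h$. Given the sequence of heights, the downward steps choose children uniformly and independently. This yields the following symmetry property.

**(S)** *Given $Y_0$ and the heights of $Y_0,\dots,Y_r$, the vertex $Y_r$ is uniform among the vertices of its height that descend from the highest vertex visited.*

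Put $h_k^*=h_{k+1}-g$. A vertex with height in $[h_k,h_k^*]$ has exactly one $k$-cell in its subtree.

**Lemma 3.1.**

(a) *From any height, the expected time to reach height $0$ is at most $H^2$. The law of the height at time $r$ is within $2H^2/r$ of the restriction of $\bar\pi$ to the appropriate parity.*

(b) *Let $k$ be admissible and let the starting height be at most $h_k$. The expected time to reach $h_k$ is $O(\theta_k)$. The probability of reaching $h_k^*$ within $\tau_k$ steps is $O(q^2/d)$.*

*Proof.* (a) From every positive height the chain moves down with probability at least $1/2$. Comparison with the reflected simple walk on $\{0,\dots,H\}$ gives the bound $H^2$. Two independent copies of the same parity must meet by the time the higher one reaches $0$. Coupling and Markov's inequality give the second claim.

(b) Let $f(h)$ be the expected time from height $0$ to height $h$. Then $f(h+1)-f(h)=2e_h+1$, where $e_h$ counts the edges below a vertex of height $h$. Hence $f(h_1)=O(dM^2)$ and, for $j\ge2$,
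$$f(h_j)-f(h_{j-1})=O(sd^{j-1}M+gd^jM)=O(\theta_j).$$
Summing gives $f(h_k)=O(\theta_k)$. Also $f(h_k^*)\ge2(s-g)d^kM\ge d\theta_k$.

Let $p$ be the probability of reaching $h_k^*$ within $\tau_k$ steps from a height $h\le h_k$. The Markov property gives
$$f(h_k^*)-f(h)\le\tau_k+(1-p)f(h_k^*).$$
So $p\le(\tau_k+f(h))/f(h_k^*)=O(q^2/d)$. $\square$

For a $k$-cell $C$, let $\omega_x(C)$ be the probability that $C$ is the first $k$-cell visited by the walk from $x$. In particular, $\omega_x(C)=1$ for $x\in C$.

**Lemma 3.2.** *Let $k$ be admissible, let $x$ be any vertex, and let $q\theta_k\le r\le\tau_k$. Then*
$$\Big\|P^r(x,\cdot)-\sum_C\omega_x(C)\pi_C\Big\|=O(1/q).$$
*The sum is over $k$-cells, and $\pi_C$ is $\pi$ conditioned on the part of $C$ in the colour class occupied at time $r$.*

*Proof.* First let $x\in C$, and allow $q\theta_k/2\le r\le\tau_k$. By Lemma 3.1, with probability $1-O(1/q)$ the maximum height lies in $[h_k,h_k^*)$ and the final height is at most $h_k$. On this event, (S) makes $Y_r$ uniform among the vertices of $C$ of its height. By Lemma 3.1(a), the law of the final height is within $O(1/q)$ of the law of the height under $\pi_C$. This proves the claim for $x\in C$.

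If $x$ is higher than $h_k$, then by Lemma 3.1(a) the walk enters a $k$-cell within $q\theta_k/2$ steps with probability $1-O(1/q)$. Apply the first case at the time of entry. $\square$

The next lemma gives a pointwise lower bound that holds well before the walk has mixed in its cell.

**Lemma 3.3.** *Let $k$ be admissible and let $x,y$ lie in the same $k$-cell $C$. If $q^{-23}\tau_k\le r\le\tau_k$ and $r\equiv\operatorname{dist}(x,y)\pmod2$, then*
$$P^r(x,y)\ge2^{-9}q^{-23}d^{L-k}\pi(y).$$

*Proof.* Let $\bar P$ be the kernel of the height chain, and let $\bar P_*$ be this kernel killed on reaching $h_k^*$. For $t\equiv h-h'\pmod 2$ and $qH^2\le t\le\tau_k$, we claim that
$$\bar P^t(h,h')\ge\tfrac18\bar\pi(h')\ \text{ for all }h,h',\qquad \bar P_*^t(h,h')\ge\tfrac18\bar\pi(h')\ \text{ for }h,h'\le h_k.\tag{4}$$
We use the standard passage from total variation to separation distance [8]. Split $t=t_1+t_2$ as evenly as possible. By reversibility,
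$$\bar P_*^t(h,h')=\bar\pi(h')\sum_z\frac{\bar P_*^{t_1}(h,z)\,\bar P_*^{t_2}(h',z)}{\bar\pi(z)}.$$
By Lemma 3.1, both factors in the numerator are at least $\bar\pi(z)/2$ on a set of $\bar\pi$-mass $1-o(1)$. This proves the second inequality, and the first follows in the same way.

Let $u=q^{-23}\tau_k/4$, an even integer. Started from $\bar\pi$ on either parity class, the height chain visits $[h_k,H]$ by time $\tau_k$ with probability at least $1/2$. Divide $[0,\tau_k]$ into $4q^{23}$ intervals of length $u$. By stationarity and the union bound, such a visit occurs by time $u$ with probability at least $q^{-23}/8$.

The first inequality in (4) now shows that the walk from $x$ reaches the top vertex $v$ of $C$ by time $qH^2+u\le r/2$ with probability at least $q^{-23}/64$. Let $t\in[r/2,r]$ be the time then remaining. Let $h'$ be the height of $y$, and let $N$ be the number of vertices of $C$ at that height. By (S) and (4),
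$$P^t(v,y)\ge\frac{\bar P_*^t(h_k,h')}{N}\ge\frac{\bar\pi(h')}{8N}=\frac18d^{L-k}\pi(y).$$
The strong Markov property completes the proof. $\square$

## 4. On a Willow, No Schedule Beats Guessing

In this section we prove the following bound.

**Theorem 4.1.** *Fix $K\ge1$ and $A>0$. Suppose that $K$ cops follow a schedule on $W$ and make a total of $m$ edge traversals up to turn $t\le An$. Then the drunk robber satisfies*
$$\Pr(T>t)\ge e^{-m/(2n)}-O(q^{-1/2}).$$

Until the proof of the theorem, let $Y_0$ have law $\pi$ on one colour class $V_0$, and let $V_t$ be the class occupied at time $t$. A *probe* is a pair $(t,x)$ with $x\in V_t$. The walk *meets* it if $Y_t=x$, and its *weight* is the probability $\pi(x)$ of this event. Write $w(S)$ for the total weight of a set $S$ of probes. Put $B=q^{62}$.

### 4.1. Avoiding a set of probes

**Proposition 4.2.** *Fix $A>0$. Let $S$ be a set of probes with times in $[0,An]$, such that any $B$ consecutive times carry weight at most $AB/n$. Then*
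$$\Pr(Y\text{ meets no probe of }S)\ge e^{-w(S)}-O(q^{-1/2}).$$

*Proof.* Any $\ell\ge B$ consecutive times carry weight $O(\ell/n)$, and $w(S)=O(1)$. In the first two steps we delete probes, changing the avoidance probability by $O(1/q)$.

*Step 1: removing redundant probes.* Let $\nu(r,x)$ be the probability that $(r,x)$ is the first probe of $S$ met. Delete the probes with $\nu(r,x)<\pi(x)/q$, and call the remaining set $S'$. The avoidance probability increases by at most $w(S)/q$.

For $y\in V_t$, the Markov property gives $\sum_{(r,x)\in S,\,r<t}\nu(r,x)P^{t-r}(x,y)\le\pi(y)$. Therefore
$$\sum_{(r,x)\in S',\ r<t}\pi(x)\frac{P^{t-r}(x,y)}{\pi(y)}\le q.\tag{5}$$

*Step 2: choosing a scale.* For admissible $k$, call $(t,y)\in S'$ *$k$-crowded* if $y$ lies in a $k$-cell $C$ and the probes of $S'$ in $[t-\tau_k,t]\times C$ have weight greater than $q^{-1}d^{k-L}$.

Suppose that $(t,y)$ is $k$-crowded. By (3), the probes $(r,x)$ with $0\le t-r<q^{-23}\tau_k$ have weight $O(q^{-2}d^{k-L})$. So, by Lemma 3.3, the probes with $t-r\in[q^{-23}\tau_k,\tau_k]$ contribute $\Omega(q^{-24})$ to (5). Since $\tau_{k+2}=q^{30}\tau_k$, each value of $t-r$ lies in at most two of these intervals. Hence a probe is $k$-crowded for only $O(q^{25})=O(L/q)$ values of $k$.

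The height of a probe lies in $(h_k,h_{k+2})$ for at most two values of $k$. By averaging, there is an admissible $k$ such that the probes that are $k$-crowded or have height in $(h_k,h_{k+2})$ have total weight $O(1/q)$. Choose this $k$, delete these probes, and write $\tau=\tau_k$. Delete also the probes whose time is within $q\theta_k=\tau/q$ of a multiple of $\tau$. These too have total weight $O(1/q)$.

Divide time into blocks of the even length $\tau$. For the rest of the proof, cells are $k$-cells and $\pi_C$ is supported on $C\cap V_0$. Put $\beta=\pi(C\cap V_0)=(1+o(1))d^{k-L}$.

Consider one block, shifted to $[0,\tau]$, and let $\lambda$ be the weight of its remaining probes. Summing over these probes, define
$$\lambda_C=\sum_{(t,x)}\pi(x)\,\omega_x(C).$$
Then $\sum_C\lambda_C=\lambda$, and we claim that
$$\lambda_C=O(\beta/q).\tag{6}$$
The probes inside $C$ contribute at most $q^{-1}d^{k-L}$, because a latest one among them is not $k$-crowded. Probes in other cells contribute nothing. Every other probe has height at least $h_{k+2}$. For such a probe, symmetry among the $d^2$ cells of a $(k+2)$-cell gives $\omega_x(C)\le d^{-2}$. By (3), these probes contribute $O(d^{-2}\tau/n)=O(q^{-9}\beta)$. This proves (6).

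*Step 3: comparison within a block.* We show that avoiding the probes is almost as likely as surviving a small killing probability in another chain that preserves $\pi$.

For $y,z\in V_0$, let $\Pi(y,z)=\pi(y)P^\tau(y,z)$. Let $Q(y,z)$ be the probability that $Y_0=y$, $Y_\tau=z$, and no remaining probe of the block is met. The union bound and reversibility give $Q\ge(\Pi-J)_+$, where
$$J(y,z)=\sum_{(t,x)}\pi(x)P^t(x,y)P^{\tau-t}(x,z).$$
Put $\psi_x=\sum_C\omega_x(C)\pi_C$ and $\bar J=\sum_{(t,x)}\pi(x)\,\psi_x\otimes\psi_x$. Lemma 3.2 applies to both $t$ and $\tau-t$, so $\|J-\bar J\|=O(\lambda/q)$.

The matrix $D=\min(\Pi,\bar J)$ is symmetric, and its marginal $\gamma$ satisfies $\gamma\le\sum_C\lambda_C\pi_C$. Define $R(y,z)=\gamma(y)\gamma(z)/\gamma(C)$ if $y,z$ lie in a common cell $C$ with $\gamma(C)>0$, and $R(y,z)=0$ otherwise. Both marginals of $R$ equal $\gamma$. Hence
$$\widetilde\Pi=\Pi-D+R$$
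is a probability measure whose two marginals are $\pi$ on $V_0$. Moreover,
$$Q\ge\widetilde\Pi-R-|J-\bar J|.\tag{7}$$

Next we show that $R/\widetilde\Pi$ is small outside a set of small $R$-mass. On $C\times C$, Lemma 3.2 and (6) give
$$\|\Pi-D-\beta\,\pi_C\otimes\pi_C\|=O(\beta/q).$$
So $\widetilde\Pi\ge\frac12\beta\,\pi_C\otimes\pi_C$ outside a set $E_C\subseteq C\times C$ with $(\pi_C\otimes\pi_C)(E_C)=O(1/q)$.

If $\gamma(C)\le q^{-1/2}\lambda_C$, then $R(C\times C)\le q^{-1/2}\lambda_C$. Otherwise $R\le q^{1/2}\lambda_C\,\pi_C\otimes\pi_C$ on $C\times C$. In that case $R(E_C)=O(q^{-1/2}\lambda_C)$, and (6) gives $R/\widetilde\Pi=O(q^{-1/2})$ on $(C\times C)\setminus E_C$.

Let $\alpha=R/\widetilde\Pi$ on the sets $(C\times C)\setminus E_C$ of the second case, and $\alpha=0$ elsewhere. Let $\alpha'=(R-\alpha\widetilde\Pi+|J-\bar J|)/\widetilde\Pi$ where $\widetilde\Pi>0$, and $\alpha'=0$ elsewhere. Both functions are nonnegative. By (7) and the preceding estimates,
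$$Q\ge(1-\alpha-\alpha')_+\widetilde\Pi,\qquad \max\alpha=O(q^{-1/2}),\qquad \|\alpha\widetilde\Pi\|\le\lambda,\qquad \|\alpha'\widetilde\Pi\|=O(q^{-1/2}\lambda).\tag{8}$$

*Step 4: combining the blocks.* Index the blocks by $b$. Since the marginals agree, there is a Markov chain $(Z_b)$ on $V_0$ in which $(Z_b,Z_{b+1})$ has law $\widetilde\Pi_b$. Evaluate $\alpha_b$ and $\alpha'_b$ at $(Z_b,Z_{b+1})$. By (8) and the Markov property, $Y$ avoids all remaining probes with probability at least
$$\mathbb E\prod_b(1-\alpha_b-\alpha_b')_+\ \ge\ \mathbb E\prod_b(1-\alpha_b)-\sum_b\mathbb E\alpha_b'.$$
We have $1-\alpha_b\ge\exp(-(1+O(q^{-1/2}))\alpha_b)$ and $\sum_b\mathbb E\alpha_b\le w(S)=O(1)$. By Jensen's inequality and (8), the right side is at least $e^{-w(S)}-O(q^{-1/2})$. $\square$

### 4.2. Replacing a cop by probes

A cop at positions $x_t$ makes *contact* at time $t$ if $\operatorname{dist}(x_t,Y_t)\le1$.

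**Lemma 4.3.** *Suppose that a cop makes $m$ edge traversals during an interval $I$ of $B$ consecutive times. There is a set of probes with times in $I$ and weight at most $(m/2+O(B/q))/n$ with the following property. The probability that contact occurs during $I$, but none of the probes is met, is $O(B/(qn))$.*

*Proof.* We first bound the displacement of the walk. For any vertex $y$, any $1\le b\le B$ and any $r\le b$,
$$\Pr\big(\operatorname{dist}(y,Y_r)>q\sqrt b\ \big|\ Y_0=y\big)=O(Bd\,e^{-q^2/2})=O(1/q).\tag{9}$$
Indeed, the walk must at some time be at distance exactly $\lceil q\sqrt b\rceil\le q^{32}$ from $y$. A ball of this radius is a tree with at most $d+1$ leaves, so at most $d+1$ vertices lie at that distance. Now apply (1).

Put $\rho=s/q$, and call the ball of radius $\rho$ about a hub a *zone*. Zones are disjoint, and each branching vertex is within distance $g$ of a hub. Deleting the zones leaves paths, which we call *corridors*. A corridor either leads to a leaf or joins two zones. Crossing one of the latter kind takes at least $s-2\rho$ traversals.

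List the times in $I$ at which the cop is in a zone, and split the list into maximal runs belonging to the same zone. The interval from the first to the last time of a run is a *stay*. Suppose there are $p$ stays, the $j$-th containing $b_j$ times and $m_j$ traversals. The cop crosses a corridor between consecutive stays, so
$$\sum_jm_j+(p-1)_+(s-2\rho)\le m\le B.\tag{10}$$
In particular, $p=O(B/s)$ and $p\rho=O(B/q)$.

The $j$-th stay begins and ends at vertices at distance at most $2\rho$. Every edge used in the stay that is not on the path between these vertices is used at least twice. Thus the subtree visited has at most $m_j/2+\rho$ edges.

Let $U_j$ be the set of vertices within distance $q\sqrt{b_j}+1$ of this subtree. The subtree meets only one zone, and $q\sqrt B+2<\rho-g$. Hence the edges meeting $U_j$ lie in a tree with at most $d+1$ leaves, and their number is at most
$$m_j/2+\rho+(d+1)(q\sqrt{b_j}+2).$$
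By Cauchy–Schwarz, the last terms sum to $O(dq\sqrt{pB})=O(dqB/\sqrt s)=O(B/q)$.

Let $U_0$ be the set of vertices within distance $q\sqrt B+1$ of a corridor occupied at some time of $I$ outside the stays. The successive zones form a walk in a tree of diameter less than $2L$. So at most $(p-1)_+/2+L$ distinct corridors are crossed. The neighbourhood of each of them meets at most $s$ edges. At most two further corridors are occupied outside the stays, at the beginning and the end of $I$, and each contributes at most $H$ edges. Thus $U_0$ meets at most $(p-1)_+s/2+3H$ edges.

Probe $U_0$ at the first time of $I$, and probe $U_j$ at the first time of the $j$-th stay, using only vertices of the current colour class. Every edge has exactly one end in that class. So the weight of a probed set is at most the number of edges meeting it, divided by $n-1$. By (10) and $H=O(B/q)$, the total weight is at most $(m/2+O(B/q))/n$.

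Suppose that contact occurs at time $t$ but no probe is met. If $t$ belongs to the $j$-th stay, then $Y_t$ is more than $q\sqrt{b_j}$ away from the walk's position at the start of that stay. Otherwise it is more than $q\sqrt B$ away from the position at the start of $I$. There are at most $4B$ possibilities for $(t,Y_t)$. By reversibility and (9), each contributes probability $O(1/(qn))$. $\square$

*Proof of Theorem 4.1.* At a cost of $O(1/q)$, replace the uniform initial distribution by $\pi/2$, and condition on the initial colour class. Capture by turn $t$ implies contact with some cop at a time in $[0,t]$.

Freeze the cops after turn $t$, and cover $[0,t]$ by $O(n/B)$ disjoint intervals of $B$ consecutive times. Apply Lemma 4.3 to each cop and each interval. The union $S$ of the resulting sets satisfies the hypothesis of Proposition 4.2 with a larger fixed constant, and $w(S)\le m/(2n)+O(1/q)$. Contact occurs without a probe being met with probability $O(1/q)$. The proposition now gives the theorem. $\square$

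## 5. The Cost of Drunkenness for Two Graph Families

Our upper bounds use a known strategy on trees; see Isler, Kannan and Khanna [3] and the proof of [4, Theorem 6.3]. In a *descent*, the cops start at the root, walk directly to independent uniform leaves, and return. On a tree of height $H$ this takes $2H$ turns, with cops waiting if necessary.

**Lemma 5.1.** *A robber who is in a rooted tree with $N$ leaves survives a descent by $K$ cops with probability at most $(1-1/N)^K$.*

*Proof.* Let $N_v$ be the number of leaves in the subtree of $v$. Suppose that $\xi$ descending cops are at $v$, about to move, and that the robber is in this subtree. We show by induction that he survives with probability at most $(1-1/N_v)^\xi$.

This is clear if $\xi=0$ or if he is at $v$. Otherwise he is in the subtree of a child $v'$. The number $\xi'$ of cops moving to $v'$ is binomial with parameters $\xi$ and $N_{v'}/N_v$. If $\xi'\ge1$, he cannot leave that subtree on his move. So he survives with probability at most
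$$\mathbb E(1-1/N_{v'})^{\xi'}=(1-1/N_v)^\xi.\qquad\square$$

### 5.1. Willows

Trees have cop number $1$, so Theorem 1.1 follows from the next two results.

**Theorem 5.2.** *For fixed $a\ge1$, $ct_i(W(a,q))=(2a+o(1))n$.*

**Theorem 5.3.** *For fixed $a\ge1$, $dct_i(W(a,q))=(2+o(1))n$.*

*Proof of Theorem 5.2.* By Lemma 5.1 and (2), repeated descents capture any robber in expected time at most $2Hd^L=(2a+o(1))n$.

For the lower bound we adapt the strategy of keeping distance two from the cop, used in [4, Theorem 6.3]. The robber keeps a secret leaf $z$. When the cop is at $x$, the robber moves to the vertex two steps from $x$ towards $z$, or to $z$ if it is closer. Adjacent positions of the cop give equal or adjacent positions of the robber, so this is legal. Capture occurs only when the cop steps on $z$.

The leaf $z$ is drawn uniformly from the $N'=(d-1)d^{L-1}$ leaves outside one *excluded* $(L-1)$-cell. Initially the excluded cell is the one containing $X_0$, or an arbitrary one if there is none. Whenever the cop is at a leaf other than $z$, the robber takes that leaf's $(L-1)$-cell as the excluded cell and draws $z$ afresh. His prescribed position at that moment is the same for the old and the new $z$.

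Fix a schedule, and call a visit to a leaf outside the currently excluded cell a *trial*. The times of the trials are determined by the schedule. Each trial succeeds with probability $1/N'$, given that the earlier ones failed. Consecutive trials occur in different $(L-1)$-cells, so they are at least $2(H-s)$ turns apart. Hence
$$\mathbb ET\ge2(H-s)(N'-1)=(2a+o(1))n.\qquad\square$$

*Proof of Theorem 5.3.* Fix $A$. Theorem 4.1 gives $\Pr(T>t)\ge e^{-t/(2n)}-o(1)$, uniformly over schedules and $t\le An$. Summing over $t$, and then letting $A\to\infty$, gives $dct_i(W)\ge(2-o(1))n$.

For the upper bound, the cop plays in rounds. In each round he walks from the root to an independent uniform $1$-cell, traverses it depth first, and returns. A round takes $u=(2+o(1))dM$ turns.

Call a round *good* if the robber's walk stays below height $M$ throughout it. By stationarity, his height at the start of a given round exceeds $M-M/q$ with probability $O(1/q)$. Below $M$, the height is a reflected simple walk. Kolmogorov's inequality therefore shows that the round is bad with probability $O(1/q+uq^2/M^2)=o(1)$.

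In a good round the robber stays on one pendant path, and he is caught if the chosen cell contains that path. Let $Z$ be the number of bad rounds among the first $r=O(d^{L-1})$ rounds. Conditioning on his walk, we see that he survives these rounds with probability at most
$$\mathbb E(1-d^{1-L})^{r-Z}\le(1-d^{1-L})^r+d^{1-L}\mathbb EZ\le e^{-rd^{1-L}}+o(1).$$
Since $ud^{L-1}=(2+o(1))n$, we obtain $\Pr(T>t)\le e^{-t/(2n)}+o(1)$ for $t\le An$.

After time $An$ the cop finishes his round and switches to descents. Thus
$$dct_i(W)\le(2+2ae^{-A/2}+o(1))n.$$
Letting $A\to\infty$ completes the proof. $\square$

### 5.2. Graphs with a prescribed cop number

Fix $K\ge2$ and integers $1\le j_0\le j$. Cop numbers are unbounded [1], so we may choose a connected graph $G_0$ of smallest order with $c(G_0)\ge K$. Fix a vertex $o$ of $G_0$.

Take $j$ copies of $W=W(1,q)$ and identify their roots with $o$. Leave $j_0$ copies *plain*. In each other copy, attach $q^{70}$ pendant vertices to every hub of height $h_{L-2}$. As in the brooms of [4], these stars make the drunk robber easy to catch. Call the resulting graph $G$. With $n=|V(W)|$ as before, $G$ has $(j+o(1))n$ vertices, and $Hd^L=(1+o(1))n$.

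**Theorem 5.4.** *For fixed $K\geq 2$ and $1\le j_0\le j$, we have $c(G)=K$ and*
$$ct_i(G)=\Big(\frac{2j}{K}+o(1)\Big)n,\qquad dct_i(G)=\Big(\frac{2j_0^2}{jK}+o(1)\Big)n.$$
*In particular, $F_i(G)\to(j/j_0)^2$.*

The numbers $(j/j_0)^2$ are dense in $[1,\infty)$. Together with Theorem 1.1 and Lemma 2.1, this proves Theorem 1.2.

*Proof of Theorem 5.4.* A robber who stays in $G_0$ can treat every cop outside $G_0$ as standing at $o$. So $c(G)\ge K$. Conversely, each component of $G-o$ is a tree or is smaller than $G_0$, and so has cop number at most $K-1$. One cop at $o$ and $K-1$ others therefore win. Hence $c(G)=K$.

*Lower bounds.* Fix a schedule and a constant $A$. For each copy of $W$, replace every cop by his *shadow*, the nearest vertex of that copy. A shadow moves only when its cop traverses an edge of the copy. If $m_l$ counts these traversals in copy $l$ up to turn $t\le An$, then $\sum_lm_l\le Kt$.

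Let the adversarial robber choose a uniform copy of $W$ and imitate the drunk robber on that copy, ignoring all other edges. If a cop catches him, so does its shadow. Theorem 4.1 and convexity give
$$\Pr(T>t)\ge\frac1j\sum_le^{-m_l/(2n)}-o(1)\ge e^{-Kt/(2jn)}-o(1).$$

For the drunk robber, apply Theorem 4.1 to each plain copy with an additional stationary cop at its root. This cop makes no traversals, and the walks on $G$ and on the copy agree until they reach the root. Hence
$$\Pr(T>t)\ge\frac1j\sum_{l\text{ plain}}e^{-m_l/(2n)}-o(1)\ge\frac{j_0}{j}e^{-Kt/(2j_0n)}-o(1).$$
Summing over $t\le An$ and letting $A\to\infty$ proves both lower bounds.

*Upper bound for the adversarial robber.* The cops play rounds starting at $o$. One cop first stays at $o$, while the others make uniformly random legal moves in $G_0$ for $b$ turns and then return. Here $b$ is a constant number of turns in which they could catch a visible robber in $G_0-o$. With probability at least $|V(G_0)|^{-Kb}$, their moves agree with such a winning strategy. This is the guessing argument of [4, Lemma 5.2].

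The round ends with a descent by all $K$ cops in the tree formed by the copies and their stars. This tree has $(j+o(1))d^L$ leaves. The robber cannot cross $o$ in the first part of the round. So, wherever he starts, Lemma 5.1 and the previous paragraph show that the round succeeds with probability at least $(1-o(1))K/(jd^L)$. It takes $2H+O(1)$ turns, which gives the claimed bound.

*Upper bound for the drunk robber.* For the first $(1+o(1))n/q$ turns, one cop repeats a tour from $o$ through the centres of all the stars. A tour has length $O(d^2s)=O(q^{64})$.

A robber starting in a copy with stars starts in an $(L-2)$-cell with probability $1-o(1)$. By Lemma 3.1 and (3), he reaches the top of this cell in expected time $O(\theta_{L-2})=O(q^{-11}n)$. He then remains in its star throughout the next tour with probability $1-O(q^{-6})$. In that case he is caught in the turn when the cop reaches the centre. So this phase catches such a robber with probability $1-o(1)$.

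Next, until time $An$, the cops perform descents in the union of the plain copies. A walk starting in a plain copy avoids $o$ up to time $An$ with probability $1-o(1)$, by Theorem 4.1 with $m=0$. Lemma 5.1 therefore gives
$$\Pr(T>t)\le\frac{j_0}{j}e^{-Kt/(2j_0n)}+o(1)\qquad\text{for }2n/q\le t\le An.$$
Finally the cops switch to their strategy against the adversarial robber. Its expected duration is $O(n)$, with a constant independent of $A$. Summing over $t$ and letting $A\to\infty$ completes the proof. $\square$

## 6. Conclusion

The invisible cost of drunkenness always exceeds $1$, and its values are dense in $[1,\infty)$. This holds among trees of maximum degree three, and among graphs of each fixed cop number. Several questions remain.

1. Our results determine the closure of the set of values. Which values are attained exactly? In [4] it is asked whether every rational number in $[2,\infty)$ occurs, and the question now extends to $(1,2)$.
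2. Willows have $\exp(\Theta(q^{26}\log q))$ vertices, and we have not optimized the exponents. What is the smallest tree with $F_i<2$?
3. How quickly does the minimum of $F_i(G)-1$ over graphs with at most $n$ vertices tend to zero? Lemma 2.1 bounds it below by $1/(n-1)$.
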